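# The Number of Parameters That Predictive Least Squares Can Estimate

Claude

*Autonomous unpublished manuscript*

The predictive least-squares criterion is studied for nested regressions with independent, jointly normal rows, when the true number $m\le n/4$ of parameters may grow with the sample size $n$. Consistency is shown to require $m=o(\ln n)$, however large the coefficients are. The condition is also sufficient when the signal-to-noise ratio is bounded and the coefficients are not too small. With the original start-up rule and a bounded signal-to-noise ratio, the selected number is $O_P(n^{1/3})$, and for polynomially decaying coefficients the resulting predictor loses a power of $n$.

## 1. Introduction

The predictive least-squares (PLS) principle of Rissanen (1986) selects the regression whose accumulated squared prediction errors are smallest. He proved it consistent for a fixed finite list of regressors. Strong consistency and the asymptotic behaviour of the criterion were then studied by Hannan, McDougall & Poskitt (1989), Hemerly & Davis (1989), Wei (1992), and Speed & Yu (1993). In regular models of fixed dimension, PLS behaves like the BIC of Schwarz (1978). Ing (2007) extended the comparison with information criteria to autoregressions of growing order. In his Theorem 1, however, the accumulation begins at a time of larger order than the square of the largest candidate order.

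Rissanen's definition scores every observation. Until there are enough data to fit $k$ parameters, it fits as many as the data determine. A model with $k$ parameters therefore begins with a run of exact interpolations. Their cost is bounded in probability when $k$ is fixed, so it does not appear in the asymptotic theory. We ask how many parameters the criterion, as it was defined, is able to estimate.

For nested regressions with independent, jointly normal rows we find two thresholds. The first is $\ln n$. Unless the true order $m\le n/4$ is $o(\ln n)$, PLS is inconsistent, whatever the coefficients. We find the limit law of the excess order. For a choice between the orders $m$ and $m+1$, we also determine exactly how many initial errors must be discarded to restore consistency.

The second threshold is $n^{1/3}$. For a bounded signal-to-noise ratio, the interpolations cost about $k^3$ times a stable random variable of index $\frac12$, and this limits the selected order to $O_P(n^{1/3})$. If the approximation error of the $k$th model is asymptotic to $ck^{-2\beta}$, the selected predictor has excess risk of exact order $n^{-2\beta/(2\beta+3)}$, although $n^{-2\beta/(2\beta+1)}$ is attainable.

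The interpolation errors also arise in Gaussian elimination without pivoting. Urschel (2026) found the limit law, on the scale $k^{3/2}$, of the growth factor of that algorithm for a $k\times k$ Gaussian matrix. The case $k_t=t$ of our Lemma 1(i), with its proof by rotation, is in his Lemma 3.1. Our errors contain further normal factors, which are mutually dependent, and we need the law of the whole sum of their squares.

## 2. Start-up errors

Let $\boldsymbol y,\boldsymbol x_1,\boldsymbol x_2,\ldots\in\mathbb R^n$ be the columns of observations of a response and of the regressors. For $0\le k\le t<n$, let $e_{t,k}$ be the error made in predicting $y_{t+1}$ by least squares from the first $t$ rows and the first $k$ regressors. In particular, $e_{t,0}=y_{t+1}$. Rissanen's criterion is

$$I(k)=\sum_{t=0}^{n-1}e^2_{t,\min(t,k)}\qquad(0\le k<n),\tag{2.1}$$

and $\hat k$ denotes its smallest minimizer.

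Let $X$ be the $t\times k$ matrix of regressors used in $e_{t,k}$, and let $x^{\mathsf T}$ be the next row. In our model $X$ has full rank almost surely. Put $\mu_{t,k}=x^{\mathsf T}(X^{\mathsf T}X)^{-1}x$, with $\mu_{t,0}=0$. Let $\boldsymbol q_{t,k}$ be the unit vector in the direction of $(-X(X^{\mathsf T}X)^{-1}x,\,1,\,0,\ldots,0)$. Then

$$e_{t,k}=(1+\mu_{t,k})^{1/2}w_{t,k},\qquad w_{t,k}=\boldsymbol q_{t,k}^{\mathsf T}\boldsymbol y .\tag{2.2}$$

The $w_{t,k}$ are the recursive residuals of Brown, Durbin & Evans (1975). The vectors $\boldsymbol q_{k,k},\ldots,\boldsymbol q_{s-1,k}$ form an orthonormal basis of the vectors that are supported on the first $s$ rows and orthogonal to $\boldsymbol x_1,\ldots,\boldsymbol x_k$. Hence $R(k)=\sum_{t=k}^{n-1}w_{t,k}^2$ is the ordinary residual sum of squares.

Write $d_t=e_{t,t}$ for the interpolation errors. Separating the residual sum from the rest, as in Wei (1992), we get

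$$I(k)=R(k)+S(k)+A(k),\tag{2.3}$$

where

$$S(k)=\sum_{t=k+1}^{n-1}\mu_{t,k}w_{t,k}^2,\qquad A(k)=\sum_{t=0}^k d_t^2-w_{k,k}^2 .$$

We call $A(k)$ the start-up cost. All three terms in (2.3) are nonnegative, and $R$ is nonincreasing. Since $w_{k,k}^2\le d_k^2$, we have

$$\sum_{k<t<l}d_t^2\le A(l)-A(k)\le\sum_{k\le t\le l}d_t^2\qquad(k<l).\tag{2.4}$$

## 3. Normal regression

We use the model of Breiman & Freedman (1983). The rows are independent copies of a centred, jointly normal family $(y,x_1,x_2,\ldots)$ with linearly independent regressors. Its law may depend on $n$. Let $\sigma_k^2$ be the variance of $y$ given $x_1,\ldots,x_k$. We assume that its limit as $k\to\infty$ is positive, and we scale $y$ so that this limit is $1$.

Orthonormalizing the regressors in their given order changes no prediction. We may therefore write

$$y=\sum_{j\ge1}\theta_jx_j+\varepsilon,\qquad \sigma_k^2=1+\sum_{j>k}\theta_j^2,\tag{3.1}$$

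where $\varepsilon,x_1,x_2,\ldots$ are independent $N(0,1)$ variables. The signal-to-noise ratio is $\sigma_0^2-1$. The true order $m$, when finite, is the least $k$ with $\sigma_k=1$.

Two random objects describe the limits. For the first, let $\tilde e_{p,j}$ be the prediction errors in an infinite sample from the null model, in which every $\theta_j$ is zero. Let $\eta_p\sim\chi^2_{p+1}$ be independent of each other and of that sample. Put

$$\Delta_{p,j}=\tilde e^{\,2}_{p,\min(p,j)}-\tilde e^{\,2}_{p,0},\qquad Y_j=\sum_{p=1}^\infty\frac{\Delta_{p,j}}{\eta_p}\qquad(j\ge0).\tag{3.2}$$

We shall see that the series converges almost surely. We shall also see that, for $0<\lambda\le\infty$, the sequence $Y_j+j/\lambda$ almost surely has a unique minimizer $J_\lambda$.

For the second, let $T(x)$ be the first time at which a standard Brownian motion reaches the level $x\ge0$. Given a bounded nonincreasing function $v\ge1$, put

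$$L(u)=T\left(\sqrt{2/\pi}\int_0^u\sqrt{s\,v(s)}\,\mathrm ds\right).\tag{3.3}$$

This process is strictly increasing and left-continuous. Its increments are independent and stable of index $\frac12$. Lemma 3 in Appendix A identifies it as the limit of the start-up cost. In the null model, for example, as $k\to\infty$,

$$\frac{A(k)}{k^3}\to\frac{8}{9\pi\,\chi_1^2}\quad\text{in distribution}.\tag{3.4}$$

The median of the limit is about $0.62$. The familiar penalty $k\ln n$ comes from the other term, $S(k)$.

## 4. Consistency

All the results concern the model (3.1), with $n\to\infty$.

**Theorem 1.** *Let the true order satisfy $m=m(n)\le n/4$, and let $k^+$ be the smallest minimizer of $I(k)$ over $m\le k<n$.*

(i) *If $m/\ln n\to0$, then $\mathsf P\{k^+=m\}\to1$.*

(ii) *If $m/\ln n\to\lambda\in(0,\infty]$, then $k^+-m\to J_\lambda$ in distribution, and $0<\mathsf P\{J_\lambda=0\}<1$.*

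(iii) *If $\sigma_0$ is bounded and*

$$\min_{k<m}\frac{n(\sigma_k^2-1)}{(m-k)(m^2+m\ln n)}\to\infty,\tag{4.1}$$

*an empty minimum being infinite, then $\mathsf P\{\hat k=k^+\}\to1$.*

*Hence $m=o(\ln n)$ is necessary for $\mathsf P\{\hat k=m\}\to1$, whatever the coefficients. Under the conditions of* (iii) *it is also sufficient.*

The reason for the threshold is that leaving out a superfluous regressor gains about $\ln n$ over the whole sample. On the other hand, the squared errors of the orders $m$ and $m+1$ just after time $m$ differ by amounts of order $m$, and either model may be the lucky one. The criterion $R(k)+k\ln n$ has no such defect. By (A.2) below, its probability of overestimation tends to zero for every sequence $m(n)$.

Later authors usually begin the sum when the largest candidate becomes estimable; see Ing (2007, equation (1.2)). The case $h=1$ of the next theorem shows that, for two candidates, this convention has the same threshold.

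**Theorem 2.** *Let the true order satisfy $m\le n/4$, let $1\le h=o(n)$, and put*

$$D=\sum_{t=m+h}^{n-1}\left(e_{t,m+1}^2-e_{t,m}^2\right).$$

*Then $\mathsf P\{D>0\}\to1$ if and only if $m=o\big(h\ln(n/h)\big)$.*

The last theorem returns to (2.1), and it allows the true order to be infinite.

**Theorem 3.** *Let $\sigma_0$ be bounded, and let the integers $K=K(n)$ satisfy*

$$K^2/\ln n\to\infty,\qquad K=O(n^{1/3}),\qquad n(\sigma_K^2-1)=O(K^3).$$

(i) *Then $\hat k=O_P(K)$. In particular, $\hat k=O_P(n^{1/3})$ whenever $\sigma_0$ is bounded.*

(ii) *Suppose also that, for every $u>0$,*

$$\sigma^2_{\lfloor Ku\rfloor}\to v(u),\qquad n(\sigma^2_{\lfloor Ku\rfloor}-1)/K^3\to f(u),$$

*where $f$ is finite and continuous on $(0,\infty)$. Put $f(0)=f(0+)\le\infty$. Then $f+L$ almost surely has a unique minimizer $U$ in $[0,\infty)$, and $\hat k/K\to U$ in distribution.*

As a first example, spread a fixed signal $\tau>0$ evenly over $m\le n/4$ regressors, so that $\theta_j^2=\tau/m$ for $j\le m$. Condition (4.1) holds when $m=o(n^{1/3})$, and the theorems give the following.

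| True order | PLS estimate |
|---|---|
| $m=o(\ln n)$ | $\mathsf P\{\hat k=m\}\to1$ |
| $m/\ln n\to\lambda\in(0,\infty]$ and $m=o(n^{1/3})$ | $\hat k-m\to J_\lambda$ in distribution |
| $m\sim\gamma n^{1/3}$, with $0<\gamma<\infty$ | $\hat k/m\to U\le1$ in distribution, with $\mathsf P\{U<1\}>0$ |
| $m/n^{1/3}\to\infty$ | $\hat k/m\to0$ in probability |

In the third row we take $K=m$ and $f(u)=\tau\gamma^{-3}\max(1-u,0)$. Then $U\le1$ because $L$ is strictly increasing, and $U<1$ whenever $L(1)>f(0)$.

As a second example, take a fixed law with $\sigma_k^2-1\sim ck^{-2\beta}$, where $c,\beta>0$. Theorem 3 applies with $K=\lfloor(cn)^{1/(2\beta+3)}\rfloor$, $v=1$, and $f(u)=u^{-2\beta}$. Thus $0<U<\infty$.

Given the data, the predictor of order $k$ fitted to all $n$ rows has mean squared error $1+\rho(k)$ on a new row. Here $\rho(k)$ is $\sigma_k^2-1$ plus the squared error of the fitted coefficients. The latter has mean $\sigma_k^2k/(n-k-1)$, so for fixed $M$ its maximum over $k\le MK$ is $O_P(K^2/n)=o_P(K^{-2\beta})$. Therefore

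$$K^{2\beta}\rho(\hat k)\to c\,U^{-2\beta}\quad\text{in distribution}.\tag{4.2}$$

The excess risk of PLS is thus of exact order $n^{-2\beta/(2\beta+3)}$ in probability. The choice $k=\lfloor n^{1/(2\beta+1)}\rfloor$ gives $O_P(n^{-2\beta/(2\beta+1)})$.

Appendix A contains the distribution theory, and Appendix B the proofs of the theorems.

## Appendix A

The letters $C$ and $c$ denote positive constants that may change from line to line.

**Lemma 1.**

(i) *For any fixed choice of $k_t\le t$, the variables $\mu_{t,k_t}$ are independent. The law of $\mu_{t,k}$ is that of $\chi^2_k/\chi^2_{t-k+1}$, with independent numerator and denominator.*

(ii) *For fixed $k$, the $w_{t,k}$ are independent $N(0,\sigma_k^2)$ variables, independent of $\boldsymbol x_1,\ldots,\boldsymbol x_k$.*

(iii) *If the true order is $m$, then, jointly in $j$,*

$$I(m+j)-I(m)\overset{d}{=}\sum_{p=1}^{n-m-1}\left(1+\frac{\xi_p}{\eta_p}\right)\Delta_{p,j},\tag{A.1}$$

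*where the $\xi_p\sim\chi^2_m$ are independent of each other and of the variables in* (3.2). *The identity holds jointly for the individual terms, with $p$ corresponding to $t=m+p$.*

*Proof.* (i) Apply an independent, uniformly distributed orthogonal matrix to the first $t+1$ rows. This preserves the law of the data, and it leaves every $\mu_{s,k}$ with $s>t$ unchanged.

By (2.2), $1/(1+\mu_{t,k})$ is the squared length of the projection of the last coordinate vector of $\mathbb R^{t+1}$ on the orthogonal complement of the first $k$ columns. After the rotation, and given the original data, this complement is a uniformly distributed subspace of dimension $t+1-k$. The squared length is therefore a beta variable with parameters $\frac12(t+1-k)$ and $\frac12k$, or is $1$ if $k=0$. This gives the stated law. It also shows that $\mu_{t,k_t}$ is independent of the collection of all the later variables, which implies mutual independence.

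(ii) Condition on the first $k$ columns, and use the orthonormality of the $\boldsymbol q_{t,k}$.

(iii) Define a reduced sample by

$$\tilde y_{p+1}=\boldsymbol q_{m+p,m}^{\mathsf T}\boldsymbol y,\qquad \tilde x_{j,p+1}=\boldsymbol q_{m+p,m}^{\mathsf T}\boldsymbol x_{m+j}.$$

Given the first $m$ columns, these are independent $N(0,1)$ variables. They therefore form a null sample independent of the $\mu_{t,m}$.

Fit $m+j$ regressors to $m+p$ rows, where $j\le p$, by minimizing first over the first $m$ coefficients. What remains is the least-squares problem for $j$ regressors and $p$ rows of the reduced sample. Call its solution $\hat\beta$. The first $m$ coefficients are then those fitted to the column $\boldsymbol y-\sum_{i\le j}\hat\beta_i\boldsymbol x_{m+i}$. Applying (2.2) to this column gives

$$e_{m+p,m+j}=(1+\mu_{m+p,m})^{1/2}\,\tilde e_{p,j}.$$

Together with (i), this proves (A.1). ∎

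We need two facts about the residual sums. Let $P_k$ be the projection on the first $k$ columns. The variables $|(P_k-P_{k-1})\boldsymbol\varepsilon|^2$ are independent $\chi_1^2$. By the strong law of large numbers, for any sequence $m(n)$,

$$\max_{j\ge1}\;j^{-1}|(P_{m+j}-P_m)\boldsymbol\varepsilon|^2=O_P(1).\tag{A.2}$$

When $m$ is the true order, the squared length in (A.2) equals $R(m)-R(m+j)$.

Next, for $k<l$, put $\boldsymbol s=\sum_{k<j\le l}\theta_j\boldsymbol x_j$ and $\boldsymbol r=\boldsymbol y-\sum_{j\le l}\theta_j\boldsymbol x_j$. Then $(P_l-P_k)\boldsymbol y=(1-P_k)\boldsymbol s+(P_l-P_k)\boldsymbol r$, so that

$$\left|\sqrt{R(k)-R(l)}-|(1-P_k)\boldsymbol s|\right|\le|P_l\boldsymbol r|.\tag{A.3}$$

Here $|(1-P_k)\boldsymbol s|^2\sim(\sigma_k^2-\sigma_l^2)\chi^2_{n-k}$ and $|P_l\boldsymbol r|^2\sim\sigma_l^2\chi^2_l$.

**Lemma 2.** *The following hold for $n\ge10$, with an absolute constant $C$.*

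(i) *For $z>0$ and any weights $a_t\ge0$,*

$$\mathsf P\Big\{\sum a_td_t^2>z\Big\}\le C\sigma_0z^{-1/2}\sum\sqrt{a_t(t+1)}.$$

(ii) *For any integer $m\ge0$ and any $\delta>0$, with probability at least $1-C\sqrt\delta$,*

$$\sum_{m<t<m+j}d_t^2\ge\delta(m+j)\sqrt j\qquad\text{for all }2\le j\le n-m.$$

(iii) *For $1\le k\le n/2$ and $x\ge1$,*

$$\mathsf P\{S(k)>\sigma_k^2k(\ln n+x)\}\le C/x,\qquad \mathsf P\{S(k)<\sigma_k^2k(\ln n-x)\}\le Ce^{-x}.$$

*Proof.* Write $w_t=w_{t,t}$ and $b_t=1/(1+\mu_{t,t})$, so that $d_t^2=w_t^2/b_t$. By Lemma 1, $w_t$ is independent of $b_t$, and $b_t$ has the law of a squared coordinate of a uniform point on the unit sphere of $\mathbb R^{t+1}$. Hence

$$\mathsf Eb_t=1/(t+1),\qquad\mathsf P\{b_t\le x\}\le C\sqrt{(t+1)x}.\tag{A.4}$$

Since $1\le\sigma_t\le\sigma_0$, it follows that

$$\mathsf P\{d_t^2>z\}\le C\sigma_0\sqrt{(t+1)/z},\qquad\mathsf P\{d_t^2\le\delta(t+1)\}\le\sqrt\delta.\tag{A.5}$$

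The probability in (i) is at most $z^{-1}\sum\mathsf E\min(a_td_t^2,z)$. Integrating the first bound in (A.5) gives the claim.

For (ii), let the $i$th block consist of the $t$ with $2^i\le t-m<2^{i+1}$, where $i\ge0$. Call such a $t$ small if $d_t^2\le16\delta2^{-i/2}(m+2^i)$. By (A.5) and Markov's inequality, more than half of the block is small with probability at most $8\sqrt\delta\,2^{-i/4}$. These bounds sum to $C\sqrt\delta$. Outside the exceptional events, the sum of $d_t^2$ over each complete block is at least $8\delta2^{i/2}(m+2^i)$. Now choose $i$ with $2^{i+1}\le j<2^{i+2}$.

For (iii), $S(k)/(k\sigma_k^2)$ is the sum of the independent nonnegative variables

$$Q_p=\mu_{k+p,k}w_{k+p,k}^2/(k\sigma_k^2)\qquad(1\le p<n-k).$$

For $p\ge4$ we have

$$\mathsf EQ_p=\frac1{p-1},\qquad\mathsf EQ_p^2=\frac{3(k+2)}{k(p-1)(p-3)}.$$

These means sum to $\ln n+O(1)$, and the second moments have a bounded sum. Chebyshev's inequality bounds the upper tail of $\sum_{p\ge4}Q_p$. For $p=1,2,3$ we have $\mathsf P\{Q_p>x\}\le1/(2x)$, because $\mathsf P\{\chi^2_{p+1}\le s\}\le s/2$. This proves the first inequality.

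Finally, $\mathsf Ee^{-Q_p}\le\exp(-\mathsf EQ_p+\frac12\mathsf EQ_p^2)$ for $p\ge4$. Thus $\mathsf E\exp(-\sum Q_p)\le C/n$, and Markov's inequality gives the second. ∎

**Lemma 3.** *Let $K\to\infty$ with $K=o(n)$. Suppose that $\sigma_0$ is bounded and that $\sigma^2_{\lfloor Ku\rfloor}\to v(u)$ for every $u>0$. Then the finite-dimensional distributions of $A(\lfloor Ku\rfloor)/K^3$ converge to those of $L(u)$.*

*Proof.* Let $z$ be a nonnegative step function with bounded support, and put $z_t=z(t/K)$. Sums and products below run over the $O(K)$ indices with $z_t>0$. We have $\mathsf Ee^{-aT(x)}=e^{-x\sqrt{2a}}$, and $w_k^2=O_P(1)$. It is therefore enough to prove that

$$\mathsf E\exp\Big(-K^{-3}\sum z_td_t^2\Big)\to e^{-\Lambda},\qquad\Lambda=\frac2{\sqrt\pi}\int\sqrt{z(s)\,s\,v(s)}\,\mathrm ds.\tag{A.6}$$

*Single terms.* Put $\psi_t=1-\exp(-z_tw_t^2/(K^3b_t))$ and $\gamma_t^2=2z_t\sigma_t^2/K^3$. Averaging over $w_t$ gives

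$$\mathsf E\psi_t=\mathsf E\big[1-(1+\gamma_t^2/b_t)^{-1/2}\big].$$

For $t\ge2$, the density of $\sqrt{b_t}$ on $(0,1)$ is $c_t(1-x^2)^{(t-2)/2}$, where $c_t\sim\sqrt{2t/\pi}$. Moreover,

$$\int_0^\infty\big[1-(1+\gamma^2/x^2)^{-1/2}\big]\,\mathrm dx=\gamma.$$

Since $t\gamma_t^2\to0$ uniformly, the substitution $x=\gamma_tx'$ gives $\mathsf E\psi_t=(1+o(1))c_t\gamma_t$, uniformly in $t\ge2$. The terms with $t=0,1$ tend to zero. Hence $\sum\mathsf E\psi_t\to\Lambda$.

*Truncation.* For $H>0$, let $\varphi_t=\psi_t\mathbf 1\{b_t\le H/K^3\}$. By (A.4),

$$\sum\mathsf E(\psi_t-\varphi_t)\le CK^{-3}\sum\mathsf E\min(1/b_t,K^3/H)\le CH^{-1/2}.$$

Also, $|\prod(1-\psi_t)-\prod(1-\varphi_t)|\le\sum(\psi_t-\varphi_t)$. So (A.6) will follow if, for each fixed $H$,

$$\mathsf E\prod(1-\varphi_t)-\exp\Big(-\sum\mathsf E\varphi_t\Big)\to0.\tag{A.7}$$

Constants may now depend on $H$. The $b_t$ are independent, so (A.4) gives

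$$\mathsf E\varphi_{t_1}\cdots\varphi_{t_r}\le\prod_i\mathsf P\{b_{t_i}\le H/K^3\}\le(C/K)^r\qquad(t_1<\cdots<t_r).\tag{A.8}$$

Expand both the product and the exponential in (A.7). In each expansion the terms of degree $r$ total at most $C^r/r!$ in absolute value, so we may treat each $r$ separately. Put $\ell=\lceil\sqrt K\rceil$. Tuples with two indices less than $\ell$ apart contribute $O(\ell/K)$ to either expansion. It remains to show that, uniformly over the other tuples,

$$\mathsf E\varphi_{t_1}\cdots\varphi_{t_r}=\mathsf E\varphi_{t_1}\cdots\mathsf E\varphi_{t_r}+o(K^{-r}).\tag{A.9}$$

*Removing the dependence.* Let $t=t_i$. Let $\mathcal N$ be the $\ell$-dimensional space of vectors that are supported on the first $t+\ell$ rows and orthogonal to $\boldsymbol x_1,\ldots,\boldsymbol x_t$. Apply to all the columns an orthogonal map that is the identity on $\mathcal N^\perp$ and, given the data, is uniformly distributed on the orthogonal group of $\mathcal N$.

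This map fixes the first $t$ columns. Given those columns, the other regressors and $\boldsymbol y-\sum_{j\le t}\theta_j\boldsymbol x_j$ have independent, identically distributed, centred normal rows. The map therefore preserves the law of the data.

It leaves $b_s$ unchanged for $s\le t$, since $b_s$ depends only on the first $s$ columns. It leaves $(b_s,w_s)$ unchanged for $s\ge t+\ell$, since this pair depends on the first $s$ rows only through inner products of columns. Finally, $\boldsymbol q_{t,t}\in\mathcal N$, so it replaces $w_t$ by $\kappa\zeta$. Here $\kappa^2\sim\sigma_t^2\chi^2_\ell$ is the squared length of the projection of $\boldsymbol y$ on $\mathcal N$. The variable $\zeta$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^\ell$, and it is independent of the original data.

Except with probability $2e^{-c\sqrt\ell}$, we have $|\kappa^2/(\ell\sigma_t^2)-1|\le\ell^{-1/4}$. The density of $\sqrt\ell\,\zeta$ converges locally uniformly to the standard normal density. By Scheffé's lemma, outside the exceptional event, the conditional law of $\kappa\zeta$ is uniformly within $o(1)$ of $N(0,\sigma_t^2)$ in total variation.

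We may consequently replace the factor $\varphi_t$ by its average $\bar\varphi_t(b_t)$ over an independent $N(0,\sigma_t^2)$ value of $w_t$. Every factor, replaced or not, is bounded by its indicator $\mathbf 1\{b_{t_i}\le H/K^3\}$. As in (A.8), the expectation of the product therefore changes by at most

$$o(1)(C/K)^r+2e^{-c\sqrt\ell}=o(K^{-r}).$$

Make this replacement for $i=1,\ldots,r$ in turn. The resulting factors are independent, and $\mathsf E\bar\varphi_t(b_t)=\mathsf E\varphi_t$. This proves (A.9). ∎

## Appendix B

*Proof of Theorem 1.* We first show that large overestimates do not occur. By Lemma 2(iii), with probability at least $1-Ce^{-x}$,

$$S(m+j)\ge(m+j)(\ln n-x-2\ln j)\qquad\text{for all }1\le j\le n/2-m.$$

Also, $S(m)\le m(\ln n+O_P(1))$. Combining these with (2.3), (2.4) and (A.2), we obtain for all these $j$

$$I(m+j)-I(m)\ge\sum_{m<t<m+j}d_t^2+j\ln n-G_n(m+j)\ln(2j),\tag{B.1}$$

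where $G_n=O_P(1)$ does not depend on $j$. On the event in Lemma 2(ii), the right-hand side is positive whenever $j\ge2$ and $\delta\sqrt j>G_n\ln(2j)$.

For $k>n/2$ we use instead

$$I(k)-I(m)\ge A(\lfloor n/2\rfloor)-A(m)-R(m)-S(m).$$

On the same event, $A(\lfloor n/2\rfloor)-A(m)\ge c\delta n^{3/2}$, whereas $R(m)+S(m)=O_P(n\ln n)$. Together these bounds give

$$\lim_{j_0\to\infty}\limsup_{n\to\infty}\mathsf P\{I(m+j)\le I(m)\text{ for some }j\ge j_0\}=0.\tag{B.2}$$

(i) For each fixed $j\ge1$, the right-hand side of (B.1) is at least $j\ln n-O_P(m+1)$. This is positive with probability tending to one. With (B.2), the claim follows.

(ii) We use (A.1), with the null sample and the $\eta_p$ chosen once for all $n$. Fix $j$. Applying (2.3), (A.2) and Lemma 2(iii) to the null sample gives

$$\sum_{p=1}^{n-m-1}\Delta_{p,j}=j\ln n+O_P(1).$$

Write $\Delta_{p,j}=g^2-2g\tilde y_{p+1}$, where $g$ is the predicted value. It is independent of $\tilde y_{p+1}$, and $\mathsf Eg^2=j/(p-j-1)$ for $p\ge j+2$. Thus $\mathsf E|\Delta_{p,j}|=O(p^{-1/2})$ as $p\to\infty$. Since $\mathsf E\eta_p^{-1}=1/(p-1)$, we get, for all large $p_0$,

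$$\mathsf E\sum_{p>p_0}\frac{\xi_p}{m}\frac{|\Delta_{p,j}|}{\eta_p}=\mathsf E\sum_{p>p_0}\frac{|\Delta_{p,j}|}{\eta_p}=O(p_0^{-1/2}).\tag{B.3}$$

In particular, the series (3.2) converges absolutely almost surely. For each $p$ we have $\xi_p/m\to1$ in probability. It follows that

$$\frac{I(m+j)-I(m)}m\to Z_j:=Y_j+j/\lambda\tag{B.4}$$

in distribution, jointly for any finite set of indices $j$.

By (B.2) and (B.4), the probability that $Z_j<0$ for some $j\ge j_0$ tends to zero as $j_0\to\infty$. Almost surely, then, only finitely many $Z_j$ are negative. Since $Z_0=0$, the minimum is attained.

For $i<j$, the variable $\eta_j$ enters $Z_j-Z_i$ only through the term $(\tilde e_{j,j}^{\,2}-\tilde e_{j,i}^{\,2})/\eta_j$. The numerator is almost surely nonzero, because the two predictions almost surely differ and $\tilde y_{j+1}$ is independent of both. Since $\eta_j$ has a density and is independent of all the other variables, $\mathsf P\{Z_i=Z_j\}=0$. Thus $J_\lambda$ is unique, and (B.2) and (B.4) give $k^+-m\to J_\lambda$.

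For every $j\ge1$, the first term of $Y_j$ is $\Delta_{1,1}/\eta_1$. The remainders $Z_j-\Delta_{1,1}/\eta_1$ do not involve $\eta_1$, and their infimum is almost surely finite. Condition on everything except $\eta_1$. If $\Delta_{1,1}>0$, every sufficiently small value of $\eta_1$ gives $J_\lambda=0$. If $\Delta_{1,1}<0$, every sufficiently small value gives $Z_1<0$. Both signs have positive probability, so $0<\mathsf P\{J_\lambda=0\}<1$.

(iii) We may assume that $m\ge1$. For $k<m$, (2.3) and (2.4) give

$$I(k)-I(m)\ge R(k)-R(m)-S(m)-(m-k+1)\sum_{t=0}^m\frac{d_t^2}{m-t+1}.$$

The last sum is $O_P(m^2)$ by Lemma 2(i), and $S(m)=O_P(m\ln n)$. Apply (A.3) with $l=m$. Except with probability $me^{-cn}$, all the $\chi^2_{n-k}$ variables occurring there exceed $n/2$. On that event, uniformly in $k<m$,

$$R(k)-R(m)\ge\tfrac14n(\sigma_k^2-1)-O_P(m),$$

and hence

$$I(k)-I(m)\ge\tfrac14n(\sigma_k^2-1)-(m-k)\,O_P(m^2+m\ln n).$$

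By (4.1), with probability tending to one this is positive for every $k<m$.

For the final assertion, sufficiency follows from (i) and (iii). If $m$ is not $o(\ln n)$, then (ii) applies along a subsequence. Since $\hat k=m$ implies $k^+=m$, consistency fails. ∎

*Proof of Theorem 2.* Put $N=n-m$ and $\Delta_p=\Delta_{p,1}$. By Lemma 1(iii) we may take $D=D_1+D_2$, where

$$D_1=\sum_{p=h}^{N-1}\Delta_p,\qquad D_2=\sum_{p=h}^{N-1}\frac{\xi_p}{\eta_p}\Delta_p.$$

In the null sample, define

$$V_p=\frac{\sum_{i\le p}\tilde x_{1,i}\tilde y_i}{(\sum_{i\le p}\tilde x_{1,i}^2)^{1/2}},\qquad\nu_p=\tilde\mu_{p,1}\tilde w_{p,1}^2.$$

Each $V_p$ is $N(0,1)$, and $V_p^2$ is the reduction in the residual sum of the first $p$ rows due to the first regressor. Therefore $V_{p+1}^2-V_p^2=\tilde w_{p,0}^2-\tilde w_{p,1}^2$, and

$$\Delta_p=\nu_p+V_p^2-V_{p+1}^2.\tag{B.5}$$

The $\nu_p$ are independent. For $p\ge4$ they have mean $1/(p-1)$ and variance $O(p^{-2})$. Hence

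$$D_1=\ln(n/h)+O_P(1).\tag{B.6}$$

By passing to subsequences, we may assume that each of $h$ and $m$ is either constant or tends to infinity. If $m=0$, then $D_2=0$, and (B.6) suffices. Otherwise we make two claims. First, $(h/m)D_2=O_P(1)$. Second, if $m\to\infty$, then $(h/m)D_2$ has a limit law whose support is unbounded below.

If $h$ is constant, the first claim follows from (B.3). When $m\to\infty$, the limit is $h\sum_{p\ge h}\Delta_p/\eta_p$. Its support is unbounded below, because $\Delta_h<0$ with positive probability and the independent variable $\eta_h$ may be arbitrarily small.

Suppose that $h\to\infty$. The ratios $\xi_p/\eta_p$ are independent of each other and of the $\Delta_p$. They have mean $m/(p-1)$ and variance $O(m^2p^{-3}+mp^{-2})$. Also $\mathsf E\Delta_p^2=O(1/p)$, since the predicted value is $N(0,\tilde\mu_{p,1})$ given the regressors. Replacing the ratios by their means therefore changes $(h/m)D_2$ by a variable of mean square $O(1/h+1/m)$. By (B.5) and summation by parts, what remains is

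$$\sum_{p=h}^{N-1}\frac{h\nu_p}{p-1}+\frac{hV_h^2}{h-1}-\sum_{p=h+1}^{N-1}\frac{hV_p^2}{(p-1)(p-2)}-\frac{hV_N^2}{N-2}.$$

The first sum tends to $1$ in mean square, and the last term tends to zero. By Donsker's theorem and the law of large numbers, $V_{\lfloor hs\rfloor}$ converges weakly on each interval $[1,M]$ to $W(s)/\sqrt s$, where $W$ is a standard Brownian motion. The part of the second sum with $p>Mh$ has mean $O(1/M)$. The whole expression thus converges in distribution to

$$1+W(1)^2-\int_1^\infty W(s)^2s^{-3}\,\mathrm ds.$$

Given $W(1)$, the integral exceeds any bound with positive probability. Both claims follow.

If $m=o(h\ln(n/h))$, the first claim and (B.6) give $D/\ln(n/h)\to1$ in probability. Otherwise $\ln(n/h)\le Cm/h$ along a subsequence. Then $m/h\to\infty$ along it, and

$$(h/m)D\le C+o_P(1)+(h/m)D_2.$$

By the second claim, $\mathsf P\{D<0\}$ does not tend to zero. ∎

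*Proof of Theorem 3.* (i) For $k>K$,

$$R(K)-R(k)\le2\Big|\sum_{j>K}\theta_j\boldsymbol x_j\Big|^2+2|P_k\boldsymbol\varepsilon|^2.$$

The first term has mean $2n(\sigma_K^2-1)=O(K^3)$, and the second is controlled by (A.2). Lemma 2 gives $A(K)+S(K)=O_P(K^3)$. Hence

$$I(k)-I(K)\ge A(k)-G_n(K^3+k)\qquad(k>K),$$

where $G_n=O_P(1)$ does not depend on $k$.

By Lemma 2(ii) with $m=0$, with probability at least $1-C\sqrt\delta$ we have $A(k)\ge\delta k^{3/2}$ for all $k\ge2$. Thus $\frac12A(k)-G_nk\ge-O_P(1)$ uniformly in $k$. For each integer $M\ge2$, it follows that

$$\min_{k\ge MK}I(k)-I(K)\ge\tfrac12A(MK)-G_n'K^3,$$

where $G_n'=O_P(1)$ does not depend on $M$.

The functions $u\mapsto\sigma^2_{\lfloor Ku\rfloor}$ are monotone and uniformly bounded. By Helly's theorem, every subsequence has a further subsequence to which Lemma 3 applies. Since $v\ge1$, the limit of $A(MK)/K^3$ along it is stochastically at least $8M^3/(9\pi\chi_1^2)$. Consequently

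$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathsf P\{\hat k\ge MK\}=0.$$

The choice $K=\lfloor n^{1/3}\rfloor$ satisfies the hypotheses whenever $\sigma_0$ is bounded.

(ii) For a closed interval $F$, let $\Phi(F)$ be the infimum of $f+L$ over $F$. The function $f+L$ is lower semicontinuous and tends to infinity, so the infimum is attained. For rationals $0<\alpha<\alpha'$, the difference $\Phi([\alpha',\infty))-\Phi([0,\alpha])$ is the sum of $L(\alpha')-L(\alpha)$ and a variable independent of that increment. The increment has a density, so the difference is almost surely nonzero. This excludes two distinct minimizers, and $U$ is unique.

Put

$$f_n(u)=\frac{R(\lfloor Ku\rfloor)-R(K)}{K^3}+f(1),\qquad L_n(u)=\frac{A(\lfloor Ku\rfloor)}{K^3}.$$

By (A.3), $f_n(u)\to f(u)$ in probability for each $u>0$. Lemma 2(iii), with $x=K^{3/2}$ and a union bound, gives for each fixed $M$

$$\max_{k\le MK}S(k)=O_P(K\ln n+K^{5/2})=o_P(K^3).$$

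For a compact interval $F=[\alpha,\alpha']$, let $\Phi_n(F)$ be the minimum of $(I(k)-R(K))/K^3+f(1)$ over $\lfloor K\alpha\rfloor\le k\le\lfloor K\alpha'\rfloor$. Take a partition $\alpha=u_0<\cdots<u_r=\alpha'$. Since $f_n$ is nonincreasing and $L_n$ is nondecreasing,

$$\min_{i<r}\{f_n(u_{i+1})+L_n(u_i)\}\le\Phi_n(F)\le\min_{i:\,u_i>0}\{f_n(u_i)+L_n(u_i)\}+o_P(1).$$

By Lemma 3, the two bounds converge jointly to the corresponding bounds for $\Phi(F)$. The gap between these limits is at most the largest oscillation of $f$ on a cell not containing zero, plus $L(u_1)$ if $\alpha=0$. It can be made arbitrarily small in probability by the choice of partition. Therefore $\Phi_n(F)\to\Phi(F)$ in distribution, jointly for any finite family of compact intervals.

For $F\subset[0,M]$, the event $\hat k/K\in F$ implies $\Phi_n(F)\le\Phi_n([0,M])$. Hence

$$\limsup_{n\to\infty}\mathsf P\{\hat k/K\in F\}\le\mathsf P\{\Phi(F)\le\Phi([0,M])\}\le\mathsf P\{U\in F\}+\mathsf P\{U>M\}.$$

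Letting $M\to\infty$ removes the last term. The resulting bound for all compact intervals, together with the tightness proved in (i), gives $\hat k/K\to U$ in distribution. ∎
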